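# Error bounds within a factor 1+ε of optimal for linear complementarity problems of strong SDD₁ and strong SDD₁-B matrices with low off-diagonal rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geng and Sun bounded the error constant of linear complementarity problems of strong SDD₁ matrices with positive diagonal entries and of strong SDD₁-B matrices. Their bounds can exceed the constant by an arbitrarily large factor. For rational matrices in both classes, we give normwise and componentwise bounds within a factor $1+\varepsilon$ of the best possible. They are computed in time $(2^\rho L/\varepsilon)^{O(\rho^2)}$, where $L$ is the input length and $\rho$ bounds the ranks of the off-diagonal blocks along a given hierarchical partition. For fixed $\rho$, and in particular for fixed bandwidth or treewidth, the time is polynomial with no assumption on conditioning. Exact computation is NP-hard already for $\rho=3$, and no fully polynomial scheme exists for unrestricted $\rho$ unless P = NP. A closed-form improvement for all strong SDD₁ matrices with positive diagonal entries is also given.

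**Keywords:** linear complementarity problems; error bound; strong SDD₁ matrices; strong SDD₁-B matrices; approximation scheme

**Mathematics Subject Classification:** 65G50, 68W25, 90C31, 90C33

## 1. Introduction

Obstacle problems, optimal stopping problems and many quadratic programs lead to the linear complementarity problem $LCP(A,q)$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $x$ such that

$$r(x):=\min\{x,\ Ax+q\}=0. \tag{1.1}$$

Throughout, $n\ge2$, $N=\{1,\dots,n\}$, and $e$ is the all-ones vector. A Z-matrix has nonpositive off-diagonal entries, and an M-matrix is a nonsingular Z-matrix with nonnegative inverse. A matrix $A$ is an H-matrix if its comparison matrix $\langle A\rangle$, with diagonal entries $|a_{ii}|$ and other entries $-|a_{ij}|$, is an M-matrix. A P-matrix has positive principal minors.

For a P-matrix, (1.1) has a unique solution $x^*$. Chen and Xiang [1] proved that

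$$\|x-x^*\|_\infty\le K(A)\|r(x)\|_\infty,\qquad K(A):=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty, \tag{1.2}$$

where $D=\operatorname{diag}(d)$. We also consider, for a vector $g\ge0$, the componentwise constants

$$K_i(A,g):=\max_{d\in[0,1]^n}\big(|(I-D+DA)^{-1}|\,g\big)_i, \tag{1.3}$$

so that $K(A)=\max_iK_i(A,e)$.

For H-matrices with positive diagonal entries, $K(A)$ is bounded in [1] through $\langle A\rangle^{-1}$. Geng and Sun [2], building on [3], gave an explicit bound $\xi(A)$ for strong SDD₁ matrices with positive diagonal entries. They also gave the bound $(n-1)\xi(B^+)$ for strong SDD₁-B matrices. Related estimates are known for B-matrices [4, 5], MB-matrices [6] and $B_1$-matrices [7]. Examples 2 and 3 show that the explicit bounds of [1, 2, 4, 5] can be arbitrarily far from $K(A)$.

On the other hand, the maximum in (1.2) is attained at a vertex of the cube [8], so $K(A)$ can be found by $2^n$ inversions. The analogous constant for absolute value equations is NP-hard to compute [9].

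In this paper, we obtain bounds within a factor $1+\varepsilon$ of (1.2) and (1.3) for rational matrices in both classes of [2] (Theorems 1 and 3). The running time is polynomial in the input length and $1/\varepsilon$ when the off-diagonal rank is bounded. To our knowledge, no such scheme was known. Theorem 2 improves $\xi(A)$ in closed form, without a rank assumption. Theorem 4 shows that, unless P = NP, neither $\varepsilon$ nor the rank assumption can simply be dropped.

The method trims the states of a dynamic program, as in [10]. Its main difficulty is that the entries of an inverse are ratios of determinants. The numerators may cancel, and the denominators may vary exponentially with $d$. We first sort partial choices of $d$ into few classes with comparable denominators. Each class is then thinned by the affine-invariant rounding used for geometric coresets [11], which is insensitive to cancellation.

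## 2. Preliminaries

This section collects the definitions and four lemmas. For nonempty $S\subseteq N$, write $\overline S=N\setminus S$, $r_i(A)=\sum_{j\ne i}|a_{ij}|$ and $r_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|$. The block of $A$ with rows $U$ and columns $J$ is $A_{UJ}$.

**Definition 1.** [3] $A$ is a *strong SDD₁ matrix* if, for some $S$,

- (i) $|a_{ii}|>r_i(A)$ for $i\in S$ with $r_i^{\overline S}(A)=0$;
- (ii) $|a_{jj}|>r_j(A)$ for $j\in\overline S$;
- (iii) $(|a_{ii}|-r_i^S(A))|a_{jj}|>r_i^{\overline S}(A)r_j(A)$ for $i\in S$, $j\in\overline S$ with $a_{ij}\neq0$.

These matrices include the strictly diagonally dominant (SDD) matrices, and they are H-matrices [3].

**Definition 2.** [2] Write

$$A=B^++ce^T,\qquad c_i=\max\{0,\ a_{ij}:j\ne i\}. \tag{2.1}$$

Then $A$ is a *strong SDD₁-B matrix* if $B^+$ is a strong SDD₁ matrix with positive diagonal entries. It is a *B-matrix* if $B^+$ is SDD with positive diagonal entries. In both cases $B^+$ is an M-matrix.

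The rows of $I-D+DA$ are convex combinations of the corresponding rows of $I$ and $A$. It costs nothing to replace the pair $(I,A)$ by a list $\mathcal A=(A_0,\dots,A_m)$ of matrices of order $n$.

**Definition 3.** A *cluster tree* is a binary tree of subsets of $N$ with root $N$ and singleton leaves, in which each internal node is the disjoint union of its two children. The list $\mathcal A$ has *off-diagonal rank at most* $\rho\ge1$ along the tree if, for every node $U$ with complement $J$,

- the rows of all the blocks $(A_l)_{UJ}$ span a space of dimension at most $\rho$, and
- the same holds for the blocks $(A_l)_{JU}$.

For a single matrix $A$ we use the list $(I,A)$. The condition then says that $A_{UJ}$ and $A_{JU}$ have rank at most $\rho$.

**Remark 1.** The *natural tree* consists of the singletons and the sets $\{1,\dots,k\}$. Along it, a matrix with $a_{ij}=0$ for $|i-j|>w$, where $w\ge1$, has off-diagonal rank at most $w$. Adding a matrix of rank $k$ increases the off-diagonal rank by at most $k$. Hence dense matrices are allowed, and the off-diagonal ranks of $A$ and $B^+$ differ by at most one.

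If the graph of $A$ has treewidth $w$, one can take $\rho=w+1$. Indeed, take a rooted tree decomposition, which can be found in polynomial time for fixed $w$ [12]. Attach each index as a leaf to one bag containing it, and duplicate bags to make the tree binary. Let $U$ be the set of indices attached below a bag. Every edge leaving $U$ has an endpoint in that bag, so both blocks have rank at most $w+1$. Deleting empty and repeated sets gives a cluster tree.

**Definition 4.** For a vector $y>0$, the *excess* of row $k$ of $A$ is

$$\operatorname{ex}_k(A)=a_{kk}y_k-\sum_{j\ne k}|a_{kj}|y_j .$$

A list is of *type H* if, for one common $y>0$, all excesses of all its matrices are positive. It is of *type B* if the parts $B^+$ of its matrices form a list of type H.

**Remark 2.** If $A$ is an H-matrix with positive diagonal entries, then $(I,A)$ is of type H, with $y=\langle A\rangle^{-1}e$. If $B^+$ is an M-matrix, then $(I,A)$ is of type B, with $y=(B^+)^{-1}e$. For any rational list of either type, linear programming gives a suitable $y$ in polynomial time.

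We use the following standard facts [13, 14]. A matrix with positive excesses is a P-matrix, and it is an M-matrix if it is also a Z-matrix. Its Schur complements have positive excesses with respect to the restriction of $y$. Schur complements of M-matrices are M-matrices.

Fix $\mathcal A$ and $g\ge0$. A *selection* $s$ on $U\subseteq N$ assigns to each $j\in U$ an index $l_j\in\{0,\dots,m\}$ and a number $b^s_j\in\{g_j,-g_j\}$. Let $A^s$ be the $|U|\times n$ matrix whose row $j$ is row $j$ of $A_{l_j}$. For selections on $N$, put

$$z^s=(A^s)^{-1}b^s,\qquad K_i=\max_s z^s_i=\max_s|z^s_i|.$$

The first lemma is a componentwise form of facts from [1, 8, 15].

**Lemma 1.** *Let $\mathcal A$ be of type H or B. Every row-wise convex combination $\widetilde A$ of its matrices is a P-matrix, and $K_i=\max_{\widetilde A}(|\widetilde A^{-1}|g)_i$.*

*Let $r(x)=\min_l(A_lx+q_l)$. If $r(x^*)=0$ and $|r(x)|\le g$, then $|x_i-x_i^*|\le K_i$. Equality holds for suitable $q_l$, $x$ and $x^*$. For $\mathcal A=(I,A)$, we have $K_i=K_i(A,g)$, and equality can be attained with $q_0=0$.*

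*Proof.* Positive excesses are preserved by convex combinations of rows. For type B, every principal submatrix of $\widetilde A$ therefore has the form $M+ce^T$, with $M$ an M-matrix and $c\ge0$. Its determinant is $(1+e^TM^{-1}c)\det M>0$. This proves the P-matrix property for both types.

The number $(|\widetilde A^{-1}|g)_i$ is the maximum of $(\widetilde A^{-1}b)_i$ over $b_j=\pm g_j$. By Cramer's rule, $(\widetilde A^{-1}b)_i$ is a ratio of affine functions of any one row, with positive denominator. Thus the rows can be replaced one at a time by rows of the $A_l$ without decreasing it. This gives the formula for $K_i$.

The number $r_j(x)-r_j(x^*)$ lies between the least and the greatest of the numbers $(A_l(x-x^*))_j$. Hence $r(x)=\widetilde A(x-x^*)$ for some $\widetilde A$, and the error bound follows.

Finally, let $s$ attain $K_i$. Take $(q_l)_j=0$ for $l=l_j$, and sufficiently large otherwise. Then $r(0)=0$ and $r(z^s)=b^s$. For the list $(I,A)$, the change of variable $x\mapsto x+q_0$ puts this example in the form (1.1). □

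**Lemma 2.** [16, Theorem 6.2.1] *Any $h\ge1$ real polynomials of degree at most $k\ge1$ in $\nu\ge2$ variables realize at most $(50kh)^\nu$ sign vectors in $\{-1,0,1\}^h$.*

The cited theorem covers $h\ge\nu$, and the remaining case follows from the trivial bound $3^h$.

Put $\theta=1+1/n$, so that $2\le\theta^n<3$. The *label* of a real number $t\ne0$ is $(\operatorname{sgn}t,\lfloor\log_\theta|t|\rfloor)$, and zero has its own label. The next lemma is a form of the known stability of determinants under relative changes of off-diagonal entries and excesses; see [17].

**Lemma 3.** *Let $\Sigma,\Sigma'$ have order $h$ and positive excesses. Suppose that their corresponding off-diagonal entries and corresponding excesses have equal labels. Then $\det\Sigma\le\theta^h\det\Sigma'$. If they are Z-matrices, then also $0\le\operatorname{adj}\Sigma\le\theta^{h-1}\operatorname{adj}\Sigma'$.*

*Proof.* Row $k$ of $\Sigma=(\sigma_{kj})$ equals

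$$\frac{\operatorname{ex}_k(\Sigma)}{y_k}\,e_k^T+\sum_{j\ne k,\ \sigma_{kj}\ne0}|\sigma_{kj}|\Big(\frac{y_j}{y_k}e_k^T+\operatorname{sgn}(\sigma_{kj})e_j^T\Big).$$

This is a positive combination of elementary rows with nonnegative excess. The same elementary rows occur for $\Sigma'$, with coefficients that differ by a factor of at most $\theta$.

A matrix formed from one elementary row for each $k$ has positive excesses after $tI$ is added, for any $t>0$. So its determinant is nonnegative, and in the Z-matrix case so is its adjugate. The determinant is multilinear in $h$ rows, and each cofactor in $h-1$ rows. Expanding and comparing terms gives both claims. □

For a $p\times(p+1)$ matrix $X$, let $\phi(X)$ be the vector of all its minors, including the empty minor $1$. Its length is $\binom{2p+1}{p}\le4^p$. The basis in the next proof is the approximate barycentric spanner of [18].

**Lemma 4.** *Let $\mathcal X$ be a nonempty finite set of rational $p\times(p+1)$ matrices, and let $\delta\in(0,1)$ be rational. In time polynomial in $2^p$ and the input length, $\mathcal X$ can be partitioned into $(2^p/\delta)^{O(p^2)}$ groups such that*

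$$|f(\phi(X))-f(\phi(X'))|\le\delta\max_{Y\in\mathcal X}|f(\phi(Y))|$$

*for all $X,X'$ in one group and every linear functional $f$.*

*Proof.* Choose a basis $v_1,\dots,v_h$ of the span of $\phi(\mathcal X)$ from $\phi(\mathcal X)$ itself. Fix $h$ coordinates on which the basis has nonzero determinant. Whenever some $v\in\phi(\mathcal X)$ has a coefficient of modulus greater than $2$ on $v_k$, replace $v_k$ by $v$. This more than doubles the modulus of the determinant. All these determinants have bit length polynomial in $2^p$ and the input length, so the number of replacements is polynomially bounded as well.

At the end, $\phi(X)=\sum_k\lambda_k(X)v_k$ with $|\lambda_k(X)|\le2$ for all $X\in\mathcal X$. Group the matrices by the integers $\lfloor h\lambda_k(X)/\delta\rfloor$, $1\le k\le h$. Within a group, each coefficient varies by less than $\delta/h$. This proves the inequality.

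Extend the coefficient functionals linearly to the whole space. Each $\lambda_k$ then becomes a polynomial of degree at most $p$ in the $p(p+1)$ entries of $X$. The group of $X$ is determined by the signs of $O(h^2/\delta)$ polynomials $\lambda_k-j\delta/h$, with $j$ an integer. Since $h\le4^p$, Lemma 2 gives the stated number of groups. □

## 3. Error bounds for linear complementarity problems involving strong SDD₁ matrices

We first give the nearly optimal bound, and then a closed-form one. Running times count bit operations, and $L$ is the total bit length of the matrices and of $g$, with all entries listed.

**Theorem 1.** *Let $A$ be a rational strong SDD₁ matrix, or more generally a rational H-matrix, with positive diagonal entries. Suppose that $A$ has off-diagonal rank at most $\rho$ along a given cluster tree. For rational $g\ge0$ and $0<\varepsilon\le1$, one can compute deterministically, in time $(2^\rho L/\varepsilon)^{O(\rho^2)}$, numbers $\widehat K_i$ with*

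$$K_i(A,g)\le\widehat K_i\le(1+\varepsilon)K_i(A,g),\qquad i\in N. \tag{3.1}$$

*In particular, for $g=e$ and $\widehat K=\max_i\widehat K_i$,*

$$\frac{\widehat K}{1+\varepsilon}\le\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le\widehat K. \tag{3.2}$$

*Proof.* We approximate $K_i$ for any rational list of type H. By Remark 2 and Lemma 1, this suffices. We may assume that $1/\varepsilon$ is an integer. Fix $i$, and put $p=\rho+2$ and $\delta=\varepsilon/(12n)$.

In Steps 1–3, $U$ is a node with $2\le|U|<n$, and $J=N\setminus U$. For a selection $s$ on $U$, split the columns of $A^s$ as $(A^s_U,A^s_J)$. If $t$ is a selection on $J$, let $st$ be the combined selection, and put

$$\Delta(s,t)=\frac{\det A^{st}}{\det A^s_U}>0.$$

**Step 1. A small matrix describes the effect of $s$.** Choose a rational $p\times|U|$ matrix $V$ whose row space contains the rows of all $(A_l)_{JU}$ and the restrictions of $e^T$ and $e_i^T$ to $U$. Choose a rational $p\times|J|$ matrix $W$ whose row space contains the rows of all $(A_l)_{UJ}$ and the restriction of $e^T$ to $J$. Both are obtained by picking a basis among these rows and adding zero rows. Write $A^s_J=C^sW$ by Gaussian elimination, and define

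$$X(s)=V(A^s_U)^{-1}\,(C^s,\ b^s)\in\mathbb Q^{p\times(p+1)}.$$

For any real $\mu$,

$$\det\begin{pmatrix}A^{st}&b^{st}\\-e_i^T&-\mu\end{pmatrix}=(z_i^{st}-\mu)\det A^{st}.$$

The Schur complement of $A^s_U$ in this bordered matrix has the form $Y-R\,X(s)\operatorname{diag}(W,1)$, where $Y$ and $R$ depend only on $t$ and $\mu$. Expand its determinant in complementary minors of the two summands, and apply the Cauchy–Binet formula. The result is a linear combination of the minors of $X(s)$. Thus there is a linear functional $f_{t,\mu}$, independent of $s$, such that

$$\Delta(s,t)\,(z_i^{st}-\mu)=f_{t,\mu}(\phi(X(s))). \tag{3.3}$$

**Step 2. Few classes have comparable denominators.** We divide the selections on $U$ into $L^{O(p^2)}$ classes. The class of a selection will be computable in polynomial time, and any $s,s'$ in one class will satisfy

$$\Delta(s,t)\le3\Delta(s',t)\quad\text{for every selection } t\text{ on }J. \tag{3.4}$$

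For $0\le l\le m$, put

$$\Sigma_l(s)=(A_l)_{JJ}-(A_l)_{JU}(A^s_U)^{-1}A^s_J.$$

This is a Schur complement of a matrix with positive excesses, so its excesses are positive. Define the class of $s$ by the labels of all off-diagonal entries and all excesses of $\Sigma_0(s),\dots,\Sigma_m(s)$.

The number $\Delta(s,t)$ is the determinant of the matrix whose row $k$ is row $k$ of $\Sigma_{l_k}(s)$, where $l_k$ is chosen by $t$. Since $\theta^{|J|}<3$, Lemma 3 gives (3.4).

It remains to count the classes. Each labelled number is obtained from the input and $y$ by a bounded number of matrix operations. It therefore has bit length at most $\Lambda=L^{O(1)}$. The label of such a number $a$ is determined by the signs of $a$ and of $a\pm\theta^k$ for integers $|k|\le n\Lambda$.

The entries of the $\Sigma_l(s)$ are fixed affine functions of $X(s)$. By Lemma 2, the labels of the off-diagonal entries have $L^{O(p^2)}$ joint values. Once these labels are fixed, the signs of the entries are known, so the excesses are also affine in $X(s)$. A second application of Lemma 2 gives $L^{O(p^2)}$ classes in total.

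**Step 3. Thinning a set of selections.** Let $\mathcal C$ be any set of selections on $U$. Split it into classes, apply Lemma 4 to the matrices $X(s)$ of each class, and keep one selection from each group. At most $(2^\rho L/\varepsilon)^{O(\rho^2)}$ selections remain.

Let $s\in\mathcal C$, and let $s'$ be the selection kept from its group. Fix $t$ and take $\mu=z_i^{st}$, so that (3.3) vanishes at $s$. With $u$ ranging over the members of $\mathcal C$ in the class of $s$, Lemma 4 and (3.4) give

$$\Delta(s',t)\,|z_i^{s't}-\mu|\le\delta\max_u\Delta(u,t)\,|z_i^{ut}-\mu|\le\delta\cdot3\Delta(s',t)\cdot2K_i.$$

Consequently,

$$|z_i^{s't}-z_i^{st}|\le\frac{\varepsilon}{2n}K_i\quad\text{for every }t. \tag{3.5}$$

**Step 4. The algorithm.** At each leaf, store all selections. At each other node, working upwards, form all combinations of the selections stored at its two children. Unless the node is the root, thin this set by Step 3 and store the result. At the root, let $\kappa_i$ be the largest value of $z_i^s$ among the combinations. Clearly $\kappa_i\le K_i$.

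For the reverse estimate, start with a selection on $N$ attaining $K_i$. Visit the internal nodes other than the root, children before parents. On arrival at $U$, the restrictions of the current selection to both children are stored, so its restriction to $U$ is one of the combinations formed there. Replace that restriction by the selection kept from its group. By (3.5), $z_i$ decreases by at most $\varepsilon K_i/(2n)$.

After fewer than $n$ replacements, we reach a selection examined at the root. Hence

$$\kappa_i\ge(1-\varepsilon/2)K_i\ge K_i/(1+\varepsilon),$$

and $\widehat K_i=(1+\varepsilon)\kappa_i$ satisfies (3.1).

Every node has $(2^\rho L/\varepsilon)^{O(\rho^2)}$ combinations. Only selections are stored, and all associated numbers are computed directly from the input, so bit lengths do not accumulate. Repeating the computation for each $i$ gives the stated running time. □

**Remark 3.** By Lemma 1, $|r(x)|\le g$ implies $|x_i-x_i^*|\le\widehat K_i$. No bound that depends only on $A$ and $g$ and holds for every $q$ can be smaller than $\widehat K_i/(1+\varepsilon)$.

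We now improve the formula of Geng and Sun directly. Write $\alpha_i=a_{ii}-r_i^S(A)$, $\beta_i=r_i^{\overline S}(A)$ and $r_j=r_j(A)$. Let $i\sim j$ mean that $i\in S$, $j\in\overline S$ and $a_{ij}\ne0$. The bound of [2, Theorem 1] can be written as

$$\xi(A)=\max\left\{1,\ \max_{j\in\overline S}\frac1{a_{jj}-r_j},\ \max_{i\in S:\,\beta_i=0}\frac1{\alpha_i},\ \max_{i\sim j}\frac{a_{jj}\max\{\alpha_i,1\}+\beta_i\max\{a_{jj},1\}}{\alpha_ia_{jj}-\beta_ir_j}\right\}.$$

**Theorem 2.** *Let $A$ be any strong SDD₁ matrix with positive diagonal entries. Then $K(A)\le\omega(A)\le\xi(A)$, where*

$$\omega(A)=\max\left\{1,\ \max_{j\in\overline S}\frac1{a_{jj}-r_j},\ \max_{i\in S}\frac{1+\beta_i}{\alpha_i},\ \max_{i\sim j}\frac{a_{jj}+\beta_i}{\alpha_ia_{jj}-\beta_ir_j}\right\}.$$

*Proof.* All denominators are positive by Definition 1. Put $v_i=\omega$ for $i\in S$, and $v_j=\max\{1,(1+r_j\omega)/a_{jj}\}$ for $j\in\overline S$. Then $e\le v\le\omega e$.

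For $j\in\overline S$, we have $(\langle A\rangle v)_j\ge a_{jj}v_j-r_j\omega\ge1$. For $i\in S$, the last two terms of $\omega$ give $\alpha_i\omega\ge1$, and $\alpha_i\omega-\beta_iv_j\ge1$ whenever $i\sim j$. Hence $\langle A\rangle v\ge e$.

With $A_D=I-D+DA$, it follows that $\langle A_D\rangle v\ge e$. So $A_D$ is an H-matrix, and Ostrowski's inequality $|A_D^{-1}|\le\langle A_D\rangle^{-1}$ gives $|A_D^{-1}|e\le v$. Thus $K(A)\le\omega$.

For $i\sim j$, the corresponding fraction in $\xi(A)$ has numerator at least $\max\{a_{jj}+\beta_i,\ a_{jj}(1+\beta_i)\}$ and denominator at most $\alpha_ia_{jj}$. It therefore dominates both corresponding fractions in $\omega(A)$. The remaining terms coincide. □

The first example compares the two closed formulas. The second shows the further gain from Theorem 1.

**Example 1.** Consider the matrix of [2, Example 3],

$$A=\begin{pmatrix}4&1&0&1&3\\50&100&0&20&50\\2&3&10&2&0\\0&7&3&10&0\\1&0&1&0&4\end{pmatrix},\qquad S=\{1,2,4\}.$$

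Here $\xi(A)=16$, whereas $\omega(A)=3.5$.

**Example 2.** For rational $0<t\le1$, let

$$A=\begin{pmatrix}1+t&1\\-1&1+t\end{pmatrix}.$$

Checking the four vertices gives $K(A)=2/(1+t)$, so $\widehat K<2(1+\varepsilon)$. A bound that depends only on the moduli of the entries must also hold for $\langle A\rangle$, and is thus at least $\|\langle A\rangle^{-1}\|_\infty=1/t$. This applies to $\xi(A)$, to $\omega(A)$ and to the H-matrix bound of [1].

## 4. Error bounds for linear complementarity problems involving strong SDD₁-B matrices

A strong SDD₁-B matrix need not be an H-matrix. Nevertheless, its determinants can be compared through the splitting (2.1).

**Theorem 3.** *Let $A$ be a rational strong SDD₁-B matrix, or more generally a rational matrix for which $B^+$ is an M-matrix. Suppose that $A$ has off-diagonal rank at most $\rho$ along a given cluster tree. For rational $g\ge0$ and $0<\varepsilon\le1$, bounds satisfying (3.1) and (3.2) can be computed deterministically in time $(2^\rho L/\varepsilon)^{O(\rho^2)}$.*

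*Proof.* Consider any rational list of type B, with splittings $A_l=M_l+c_le^T$ as in (2.1). Steps 1, 3 and 4 of the proof of Theorem 1 use only Lemma 1, Lemma 4 and the conclusion of Step 2. So it suffices to establish that conclusion again.

For a selection $s$ on $U$, write $A^s=M^s+c^se^T$ using the selected rows of these splittings. Put $G=(M^s_U)^{-1}\ge0$ and

$$\begin{aligned}\Sigma_l&=(M_l)_{JJ}-(M_l)_{JU}GM^s_J,&\gamma_l&=(c_l)_J-(M_l)_{JU}Gc^s,\\ \pi^T&=e_J^T-e_U^TGM^s_J,&\tau&=1+e_U^TGc^s.\end{aligned}$$

Each $\Sigma_l$ is a Z-matrix whose vector of excesses $\Sigma_ly_J$ is positive. Moreover, $\gamma_l\ge0$, $\pi>0$ and $\tau\ge1$. Define the class of $s$ by the labels of the off-diagonal entries and excesses of all $\Sigma_l$, together with the labels of $\tau$ and of the entries of $\pi$ and all $\gamma_l$.

Given $t$, form $\Sigma$ and $\gamma$ from the rows of the $\Sigma_l$ and $\gamma_l$ that $t$ selects. Eliminating the block $M^s_U$ gives

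$$\det A^{st}=\det\begin{pmatrix}M^{st}&c^{st}\\-e^T&1\end{pmatrix}=\det M^s_U\cdot\det\begin{pmatrix}\Sigma&\gamma\\-\pi^T&\tau\end{pmatrix}.$$

Since $\det A^s_U=\tau\det M^s_U$, we obtain

$$\Delta(s,t)=\det\Sigma+\tau^{-1}\pi^T(\operatorname{adj}\Sigma)\gamma. \tag{4.1}$$

All terms in (4.1) are nonnegative. By Lemma 3, replacing $s$ by another selection in its class changes each term by a factor of at most $\theta^{|J|+2}$. As $|U|\ge2$, this factor is at most $\theta^n<3$. Thus (3.4) holds.

The row spaces of $V$ and $W$ contain the all-ones rows. Hence the rows of $(M_l)_{JU}$ lie in the row space of $V$, and $M^s_J=\widetilde C^sW$ for some $\widetilde C^s$. Every labelled number is therefore a fixed affine function of the $p\times(p+1)$ matrix $VG(\widetilde C^s,c^s)$. It is computable in polynomial time and has bit length $L^{O(1)}$. As before, Lemma 2 gives $L^{O(p^2)}$ classes. □

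Geng and Sun [2] name extended vertical problems as a subject for further work. Since both proofs were carried out for lists, they also give the following result.

**Corollary 1.** *Let $(A_0,\dots,A_m)$ be a rational list of type H or B, with off-diagonal rank at most $\rho$ along a given cluster tree. For the problem $\min_l(A_lx+q_l)=0$, rational $g\ge0$ and $0<\varepsilon\le1$, the optimal constants $K_i$ of Lemma 1 can be bounded from above within a factor $1+\varepsilon$ in time $(2^\rho L/\varepsilon)^{O(\rho^2)}$.*

Next, we examine the two restrictions in Theorems 1 and 3. The matrices below belong to both classes of this paper.

**Theorem 4.** *Consider rational matrices that are both SDD matrices with positive diagonal entries and B-matrices.*

- *(i) Computing $K(A)$ exactly is NP-hard, even when the off-diagonal rank along the natural tree is at most $3$.*
- *(ii) Without a rank restriction, no algorithm computes a bound satisfying (3.2) in time polynomial in $L$ and $1/\varepsilon$, unless P = NP.*

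*Proof.* Let $Q$ be an integer matrix of order $k$. Put

$$v(Q)=\max_{\alpha,\beta\in\{0,1\}^k}\alpha^TQ\beta,\qquad \lambda=\max\{1,\max_{j,l}|Q_{jl}|\}.$$

Set $n=2k+1$, $\eta=1/(4n\lambda)$ and $\zeta=\eta^3/2$. With blocks of sizes $1,k,k$, define

$$E=\begin{pmatrix}0&e^T&0\\0&0&Q\\e&0&0\end{pmatrix},\qquad A=\operatorname{diag}(\zeta,1,\dots,1)\,(I-\eta E).$$

The matrix $I-\eta E$ has unit diagonal, and its other entries have modulus at most $1/(4n)$. So it is SDD, and its part $B^+$ has row sums at least $1/2$. It is therefore a B-matrix. Positive row scaling preserves both properties.

Let $d=(d_1,\alpha,\beta)$ be a vertex of the cube, and put $G=(I-\eta DE)^{-1}$. Then $\|G\|_\infty\le4/3$. If $d_1=0$, then $(I-D+DA)^{-1}=G$. If $d_1=1$, then

$$(I-D+DA)^{-1}=G\operatorname{diag}(\zeta^{-1},1,\dots,1),\qquad G_{11}=\frac1{1-\eta^3\alpha^TQ\beta}.$$

For $j\ne1$ we have $|G_{j1}|\le\frac14\max_l|G_{l1}|$, so $G_{11}$ has the largest modulus in its column. By Lemma 1,

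$$h(v(Q))\le K(A)\le h(v(Q))+\frac43,\qquad h(v):=\frac1{\zeta(1-\eta^3v)}.$$

The integer $v(Q)$ lies in $[0,k^2\lambda]$. On this range, consecutive values of $h$ differ by at least $\eta^3/\zeta=2$. Hence any approximation of $K(A)$ with error less than $1/3$ determines $v(Q)$, by binary search. Also, $K(A)\le2/\zeta$. We now use two NP-complete problems [19].

(i) Given a Subset Sum instance with a positive integer vector $a$ and a positive integer target $\sigma$, take $Q=2\sigma\operatorname{diag}(a)-aa^T$. If $u$ is the entrywise product of $\alpha$ and $\beta$, then

$$\alpha^TQ\beta\le2\sigma a^Tu-(a^Tu)^2=\sigma^2-(\sigma-a^Tu)^2,$$

with equality for $\alpha=\beta$. So $v(Q)=\sigma^2$ exactly when the instance is solvable.

Keep the first index first, and interleave the indices of the other two blocks. This does not change $K(A)$. Each off-diagonal block of an initial segment then receives rank at most one from each of three sources: the first row or column, the term $aa^T$, and the term $\operatorname{diag}(a)$. Thus the off-diagonal rank is at most $3$.

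(ii) Given a graph with adjacency matrix $F$, take $Q=I-F$. With $u$ as above, $\alpha^TQ\beta\le e^Tu-u^TFu$. Deleting one endpoint of each edge inside the support of $u$ shows that this is at most the independence number. Equality holds when $\alpha=\beta$ indicates a maximum independent set. Hence $v(Q)$ is the independence number.

Here $\lambda=1$. The choice $\varepsilon=\zeta/8$ gives $1/\varepsilon=O(n^3)$ and $|\widehat K-K(A)|\le1/4$. A fully polynomial scheme would therefore solve Independent Set in polynomial time. □

The last example compares Theorem 3 with the earlier bounds.

**Example 3.** Let $A=I+\frac1nee^T$. This is a dense B-matrix with $B^+=I$ and off-diagonal rank one. At a vertex $d$ with $k\ge1$ ones, the rows of $(I-D+DA)^{-1}$ with $d_i=1$ have absolute sum $1+(n-2)/(n+k)$, and the other rows have absolute sum $1$. Thus

$$K(A)=\frac{2n-1}{n+1}<2.$$

Theorem 3 gives $\widehat K<2(1+\varepsilon)$ for every $n$. The bounds of [2, Theorem 2], [4] and [5] are all at least $n-1$.

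## 5. Conclusions

For rational strong SDD₁ matrices with positive diagonal entries and rational strong SDD₁-B matrices, the optimal error constants admit a fully polynomial approximation scheme when the off-diagonal rank along a given cluster tree is bounded. Exact evaluation is NP-hard in the same setting. The scheme is a complexity result: its exponent is large, and we have not implemented it. Theorem 2 provides an inexpensive bound for strong SDD₁ matrices of any off-diagonal rank. It remains open whether the running time can be reduced to $f(\rho)(L/\varepsilon)^{O(1)}$.
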